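# Unsupervised Feature Selection in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Column subset selection (CSS) asks for $k$ columns of a data matrix $A\in\mathbb R^{m\times n}$ whose span captures as much of its squared Frobenius norm as possible. Pareto optimization and greedy selection reach a $1-\epsilon$ fraction of the optimum with $16k/(\epsilon\sigma)$ columns, where $\sigma$ measures the conditioning of an optimal subset. Their running-time bounds exceed the input size by polynomial factors. We give a randomized algorithm that reaches the same fraction with at most $3k/(\epsilon\sigma)$ columns in time $\widetilde O(\mathrm{nnz}(A)+(m+n)k/(\epsilon\sigma))$. It succeeds with high probability and does not need to know $k$, $\epsilon$ or $\sigma$. Whenever $k/(\epsilon\sigma)\le\min\{m,n\}$, the time is $\widetilde O(mn)$, with no polynomial dependence on $k$, $1/\epsilon$ or $1/\sigma$. For dense input, this is optimal up to logarithmic factors.

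## Introduction

Feature selection reduces the dimension of a data set while keeping the meaning of its coordinates. When labels are unavailable, a natural criterion is how well the retained features explain all the others. Selection is most useful on large data sets, so its cost matters: ideally, choosing the features should take little longer than reading them.

We study this question for column subset selection (CSS). Given $A\in\mathbb R^{m\times n}$ and an integer $k$, the task is to maximize $g(S)=\|SS^+A\|_F^2$ over submatrices $S$ formed by at most $k$ columns of $A$. Exact optimization is NP-hard (Shitov 2017). Let $S_{opt}$ be an optimal solution with independent columns, and let $\sigma$ be its smallest squared singular value after the columns are scaled to unit length. We ask how quickly one can find $O(k/(\epsilon\sigma))$ columns satisfying

$$g(S)\ge(1-\epsilon)\,g(S_{opt}).\tag{1}$$

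### Related Work

Altschuler et al. (2016) proved that the greedy algorithm satisfies (1) after $16k/(\epsilon\sigma)$ steps. With the recursive updates of Farahat, Ghodsi, and Kamel (2011), each step takes $O(mn)$ time once the initial scores are known. Altschuler et al. also analyzed stochastic greedy (Mirzasoleiman et al. 2015), which attains (1) in expectation with $O(n\log(1/\epsilon)/(\epsilon\sigma))$ evaluations of a marginal gain. They proposed random projections to make these evaluations cheaper. The projected dimensions are at least of order $k$, so the saving disappears as $k$ grows. Qian and Singer (2019) reduced the number of parallel rounds for related selection problems, under conditioning assumptions on all small subsets.

Feng, Qian, and Tang (2019) introduced the Pareto optimization algorithm POCSS. Their Theorem 2 shows that it finds at most $16k/(\epsilon\sigma)$ columns satisfying (1) within $16ekn(n+1)/(\epsilon\sigma)$ expected iterations. An iteration takes $O(mn)$ expected time. Later work reduced the iteration counts of Pareto optimization for submodular objectives (Crawford 2021; Neumann and Witt 2023), but these counts remain at least linear in $n$.

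Another line of work compares the reconstruction error with that of the best rank-$k$ approximation $A_k$. Length-squared sampling takes linear time and loses $\epsilon\|A\|_F^2$ (Frieze, Kannan, and Vempala 2004). The smaller loss $\epsilon\|A-A_k\|_F^2$ is achieved by volume sampling (Guruswami and Sinop 2012) and by random pivoting (Epperly 2026). It is also achieved by input-sparsity algorithms with an additive term polynomial in $k$ (Boutsidis and Woodruff 2017; Cohen, Musco, and Musco 2017). These results need no conditioning assumption. They do not imply (1), because either loss can exceed $g(S_{opt})$. For the neighboring problem of sparse least squares, Lin, Mirrokni, and Woodruff (2026) proved that a nearly linear dependence of the support size on the restricted condition number is necessary, under a small-set expansion hypothesis.

### Our Contribution

We propose a sketch-and-repair algorithm, SRCSS, which attains (1) in nearly linear time. The following table compares the bounds for dense input, where $s=k/(\epsilon\sigma)\le\min\{m,n\}$. For larger $s$, a column basis already fits the budget and has zero error.

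| Algorithm | Columns | Time |
|---|---|---|
| POCSS | $16s$ | $O(mn^3s)$ in expectation |
| Greedy | $16s$ | $O(mns)$ after initialization |
| Stochastic greedy, exact gains | $O(s)$ | $O(mn^2\log(1/\epsilon)/(\epsilon\sigma))$ |
| **SRCSS (Theorem 2)** | $3s$ | $\widetilde O(mn)$ |

The entire run thus costs as much as polylogarithmically many iterations of POCSS, or steps of the greedy algorithm. For square matrices with $k=\Theta(n)$ and constant $\epsilon,\sigma$, the bound falls from $O(n^5)$ for POCSS and $O(n^3)$ for greedy selection to $\widetilde O(n^2)$. To our knowledge, this is the first algorithm that attains (1) in nearly linear time throughout this range. Theorem 1 gives a guarantee for every column budget, and Proposition 1 gives a matching lower bound on the time.

Several ingredients are known. Our concave relaxation is a form of those used for sparse ridge regression (Pilanci, Wainwright, and El Ghaoui 2015) and Bayesian design (Sagnol and Pauwels 2019). It is closely related to the group-lasso view of CSS (Bien, Xu, and Mahoney 2010). We round it by Maurey's sampling argument (Pisier 1981), and estimate scores by random projection as in (Spielman and Srivastava 2011). Our inner solver adapts the "sampling from the difference" method of Carmon et al. (2019), which builds on (Clarkson, Hazan, and Woodruff 2012).

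Two obstacles remain in making these tools run in nearly linear time. The relaxation has $n$ regression targets, and evaluating $g$ directly on even one large subset is too expensive. We handle the first by solving sketched problems and repeatedly repairing the weight that they misplace. We handle the second with a lower bound on $g$ that can be estimated cheaply.

The next sections define the problem, describe the algorithm and prove its guarantees. The proofs for the inner solver are in the Appendix.

## Unsupervised Feature Selection

We use the following notation.

- $C_{i:}$, $C_{:j}$, $C^+$: row $i$, column $j$ and Moore–Penrose inverse of $C$.
- $|C|$, $\mathrm{nnz}(C)$: numbers of columns and of nonzero entries of $C$.
- $\langle\cdot,\cdot\rangle$: entrywise inner product of vectors or matrices.
- $h(C)$: vector of squared row lengths, $h_i(C)=\|C_{i:}\|_2^2$.
- $\|C\|_{p,2}$: $\ell_p$-norm of the vector of row lengths. The norms $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$ are dual.
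- $\sigma_{\min}(T)$: smallest eigenvalue of the Gram matrix of the normalized columns of $T$. It is at most 1.

**Definition 1** (CSS). *Given $A\in\mathbb R^{m\times n}$ and a positive integer $k$, find a column submatrix $S$ of $A$ with $|S|\le k$ that maximizes*
$$g(S)=\|SS^+A\|_F^2=\|A\|_F^2-\|A-SS^+A\|_F^2.$$

We discard zero columns and assume $n\ge2$. Let $u_j=A_{:j}/\|A_{:j}\|_2$ and $U=[u_1,\dots,u_n]$. Since these columns have unit length,

$$\|UX\|_F\le\|X\|_{1,2},\qquad \|U^TZ\|_{\infty,2}\le\|Z\|_F\tag{2}$$

for all $X$ and $Z$ of compatible sizes. Time is measured in real arithmetic operations, with roots and uniform random draws at unit cost. The notation $\widetilde O$ hides a fixed power of $\log(mn/\alpha)$, where $\alpha$ is the failure probability.

## The Proposed Approach

SRCSS first assigns nonnegative weights to the columns and then samples columns according to these weights. It takes an integer budget $1\le r\le n$, a slack $\delta\in(0,1/3]$ and a failure probability $\alpha\in(0,1)$. Its internal parameters are

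$$\begin{gathered}
R=\frac r{1+\delta},\quad \zeta=\frac\delta8,\quad q=\Big\lceil\frac{2\ln n}\zeta\Big\rceil,\quad p=\frac q{q-1},\quad \gamma=\frac\zeta{28q},\quad \kappa=6\gamma,\\
J=1+\lceil\log_2n\rceil,\quad \beta=\frac\alpha{2J+3},\quad N=\Big\lceil\frac{52}{\zeta^2}\ln\frac1\beta\Big\rceil,\quad t=\Big\lceil\frac6{\gamma^2}\ln\frac{2(n+mN)}\beta\Big\rceil .
\end{gathered}$$

Note that $q\ge2$ and $n^{1/q}\le1+\zeta\le2$. Hence $\|v\|_1\le(1+\zeta)\|v\|_p$ for $v\in\mathbb R^n$.

For a target matrix $B$ with $m$ rows and weights $w\in\mathbb R^n_{\ge0}$, define

$$\Phi_B(w)=\min_Z\ \|Z\|_F^2+\big\langle w,\,h(U^T(B-Z))\big\rangle.\tag{3}$$

This is a minimum of nondecreasing affine functions of $w$, so it is nondecreasing and concave. Writing $Y=U^T(B-Z)$, the unique minimizer is characterized by

$$Z=U\,\mathrm{diag}(w)\,Y.\tag{4}$$

With $M=U\,\mathrm{diag}(w)\,U^T$, this gives

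$$\begin{gathered}
Z=(I+M)^{-1}MB,\qquad B-Z=(I+M)^{-1}B,\\
\Phi_B(w)=\mathrm{tr}\big(B^TM(I+M)^{-1}B\big),\qquad \langle w,h(Y)\rangle=\mathrm{tr}\big(B^TM(I+M)^{-2}B\big).
\end{gathered}\tag{5}$$

We abbreviate $\Phi_A$ to $\Phi$. Our relaxation of CSS has the value
$$\Phi^*=\max\{\Phi(w):w\ge0,\ \|w\|_1\le R\}.$$

The basic subproblem is to place an additional amount $\rho\ge0$ of weight on top of given weights $w$. To make its answer stable, we measure the added weight in the $\ell_p$-norm. For a nonzero matrix $Y$ with $n$ rows, let
$$\nu_j(Y)=\big(h_j(Y)/\|h(Y)\|_q\big)^{q-1},$$
and let $\nu(0)=0$. By Hölder's inequality, $\nu(Y)$ maximizes $\langle v,h(Y)\rangle$ over $\|v\|_p\le1$, and the maximum is $\|h(Y)\|_q$. The subproblem $\mathcal P(B,w,\rho)$ is

$$\min_Z\ \tfrac12\|Z\|_F^2+H(U^T(B-Z)),\qquad H(Y)=\tfrac12\langle w,h(Y)\rangle+\tfrac\rho2\|h(Y)\|_q.$$

Since $\|h(Y)\|_q=\|Y\|_{2q,2}^2$, the function $H$ is convex. It is continuously differentiable, with $\nabla H(Y)=\mathrm{diag}(w+\rho\nu(Y))\,Y$.

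The *solution* of $\mathcal P(B,w,\rho)$ is the triple $(Z^*,Y^*,v^*)$, where $Z^*$ is the unique minimizer, $Y^*=U^T(B-Z^*)$ and $v^*=\nu(Y^*)$. Stationarity gives

$$Z^*=U\nabla H(Y^*)=U\,\mathrm{diag}(w+\rho v^*)\,Y^*.\tag{6}$$

By (4), $Z^*$ is therefore also the minimizer defining $\Phi_B(w+\rho v^*)$.

A *sketch* is an $n\times t$ matrix $G$ with independent entries uniform on $\{\pm1/\sqrt t\}$. Algorithm 1 solves subproblems only for targets $AG$, which have just $t$ columns. We will show that the resulting weights are close in $\ell_1$-norm to those for the target $A$. This alone does not make their values close, because a small missing weight can be essential. It does mean that the loss can be repaired with a much smaller budget, and the next round works on that repair. After $J$ rounds, the remaining budget is so small that it can be given to every column.

**Algorithm 1** SRCSS

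**Input:** matrix $A$, budget $r$, parameters $\delta,\alpha$
**Output:** at most $r$ columns of $A$

1. Set $w=0$ and $\rho=R$.
2. Repeat $J$ times:
   - Draw a fresh sketch $G$. Let $\bar Z=\mathrm{Solve}(AG,w,\rho)$ and $\bar Y=U^T(AG-\bar Z)$.
   - Set $w\leftarrow w+\rho\,\nu(\bar Y)$, and then $\rho\leftarrow\zeta\rho$.
3. Let $w'=w+\rho\mathbf 1$, and set $w\leftarrow rw'/\|w'\|_1$.
4. Draw a fresh sketch $G$. Let $\bar Z=\mathrm{Solve}(AG,w,0)$ and $\bar Y=U^T(AG-\bar Z)$.
5. Draw $N$ independent candidates, each consisting of $r$ independent indices $j_1,\dots,j_r$ from the distribution $w/r$. For each candidate compute
$$\bar a=\sum_{i=1}^r\|\bar Y_{j_i:}\|_2^2,\qquad \bar b=\Big\|\sum_{i=1}^ru_{j_i}\bar Y_{j_i:}-\bar Z\Big\|_F^2.$$
6. Return the distinct columns of a candidate with the largest score $2\bar a/(1+\kappa)-\bar b/(1-\kappa)$.

### Acceleration

The procedure Solve takes roughly $r$ steps, up to logarithmic factors, so it cannot multiply by $U$ in every step. It uses two random estimators instead. Both return zero on a zero argument.

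For $\Gamma\in\mathbb R^{n\times t}$, draw $j$ with probability $\pi_j=\|\Gamma_{j:}\|_2/\|\Gamma\|_{1,2}$, and let $\mathrm{Col}(\Gamma)=u_j\Gamma_{j:}/\pi_j$.

For $\Delta\in\mathbb R^{m\times t}$, define $\mathrm{Row}(\Delta)\in\mathbb R^{n\times t}$ one row at a time. Its row $j$ is $U_{ij}\Delta_{i:}/\pi_{ij}$, where $i$ is drawn with probability
$$\pi_{ij}=\tfrac12\big(U_{ij}^2+\|\Delta_{i:}\|_2^2/\|\Delta\|_F^2\big).$$
Mixing two distributions in this way is the balance heuristic of Veach and Guibas (1995). Here it gives a bounded estimator without clipping.

**Lemma 1.** *We have $\mathbb E\,\mathrm{Col}(\Gamma)=U\Gamma$ and $\mathbb E\,\mathrm{Row}(\Delta)=U^T\Delta$. For every outcome,*
$$\|\mathrm{Col}(\Gamma)\|_F\le\|\Gamma\|_{1,2},\qquad\|\mathrm{Row}(\Delta)\|_{\infty,2}\le\|\Delta\|_F.$$
*After $O(\mathrm{nnz}(A)+m+n)$ preprocessing, each estimator takes $O((m+n)t)$ time.*

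**Algorithm 2** Solve

**Input:** target $B\in\mathbb R^{m\times t}$, weights $w$, additional budget $\rho$
**Output:** an approximate minimizer of $\mathcal P(B,w,\rho)$

1. Set $L=4qr$, $\eta=1/(36L)$, $\xi=\gamma/(8r)$, $Z=0$ and $Y=0$.
2. Repeat for $\lceil\log_2(2L^2/(\xi^2\beta))\rceil$ epochs:
   - Set $Z_0=Z$ and $X_0=\nabla H(Y)$. Compute $UX_0$ and $U^T(B-Z_0)$ exactly.
   - Perform the following step $108L$ times, with fresh randomness:
$$\begin{aligned}
\widetilde Z&=UX_0+\mathrm{Col}(\nabla H(Y)-X_0),\\
\widetilde Y&=U^T(B-Z_0)-\mathrm{Row}(Z-Z_0),\\
(Z,Y)&\leftarrow\big((Z,Y)+\eta(\widetilde Z,\widetilde Y)\big)/(1+\eta).
\end{aligned}$$
3. Return $Z$.

**Lemma 2.** *Suppose $w\ge0$, $\|w\|_1\le r$ and $0\le\rho\le r$. Let $(Z^*,Y^*,v^*)$ solve $\mathcal P(B,w,\rho)$. With probability at least $1-\beta$, the output $\bar Z$ of Solve satisfies*
$$\|\bar Z-Z^*\|_F\le\frac\gamma{8r}\|Y^*\|_{\infty,2}.$$
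*The running time is $O\big(t\,(\mathrm{nnz}(A)+qr(m+n))\log(qr/(\gamma\beta))\big)$.*

## Theoretical Analysis

We show that steps 1–3 of Algorithm 1 find weights of value at least $\Phi^*$, with some slack, and that steps 4–6 lose no more than this slack. We use two published facts.

**Lemma 3.** *(a) (Achlioptas 2003) For a fixed row vector $x$, a sketch $G$ and $0<\gamma\le1/2$, the inequality*
$$\big|\|xG\|_2^2-\|x\|_2^2\big|\le\gamma\|x\|_2^2$$
*fails with probability at most $2e^{-t\gamma^2/6}$.*

*(b) (Ball, Carlen, and Lieb 1994) For $1<p\le2$, the function $\psi(x)=\frac12\|x\|_p^2$ satisfies*
$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac{p-1}2\|y-x\|_p^2.$$

When the inequality in (a) holds, we say that $G$ *preserves* $x$. By the choice of $t$, a sketch preserves any $n+mN$ fixed vectors with probability at least $1-\beta$.

The weights computed from $AG$ depend on $G$, so part (a) cannot be applied to their residual. The next lemma only needs $G$ to preserve the residual scores of the unsketched solution.

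**Lemma 4.** *Let $\rho>0$. Let $(Z^*,Y^*,v^*)$ solve $\mathcal P(A,w,\rho)$, and let $(\widehat Z,\widehat Y,\widehat v)$ solve $\mathcal P(AG,w,\rho)$. Suppose that $G$ preserves every row of $Y^*$ and that $\|\bar Y-\widehat Y\|_{\infty,2}\le\gamma\|\widehat Y\|_{\infty,2}$. Then*
$$\|\nu(\bar Y)-v^*\|_1\le\zeta.$$

*Proof.* We first derive a perturbation bound. Let $Y\ne0$, $h=h(Y)$, $\nu=\nu(Y)$ and $\|v\|_p\le1$. We have $\|\nu\|_p=1$, $\nabla\psi(\nu)=h/\|h\|_q$ and $p-1\ge1/q$. Lemma 3(b) thus gives
$$\frac{\|h\|_q}{2q}\|v-\nu\|_p^2\le\langle\nu-v,h\rangle.$$
If a vector $h'$ satisfies $\langle v-\nu,h'\rangle\ge0$, the right side is at most $\langle\nu-v,h-h'\rangle$. By Hölder's inequality,

$$\langle v-\nu,h'\rangle\ge0\quad\Longrightarrow\quad\|v-\nu\|_p\le2q\,\frac{\|h'-h\|_q}{\|h\|_q}.\tag{7}$$

Both $Y^*$ and $\widehat Y$ are nonzero. If $Y^*=0$, then (6) gives $Z^*=0$ and hence $U^TA=0$, although $U^TA$ has a positive diagonal. If $\widehat Y=0$, the same reasoning gives $U^TAG=0$. Then $Z^*G=0$ by (5), so $Y^*G=0$, which contradicts the preservation of a nonzero row of $Y^*$.

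By (4) and (6), $Z^*G$ is the minimizer defining $\Phi_{AG}(w+\rho v^*)$, and $\widehat Z$ is the minimizer defining $\Phi_{AG}(w+\rho\widehat v)$. Therefore
$$\begin{aligned}
\|Z^*G\|_F^2+\langle w+\rho v^*,h(Y^*G)\rangle&\le\|\widehat Z\|_F^2+\langle w+\rho v^*,h(\widehat Y)\rangle,\\
\|\widehat Z\|_F^2+\langle w+\rho\widehat v,h(\widehat Y)\rangle&\le\|Z^*G\|_F^2+\langle w+\rho\widehat v,h(Y^*G)\rangle.
\end{aligned}$$
Adding these inequalities and using the maximizing property of $\widehat v$, we get
$$\langle\widehat v-v^*,h(Y^*G)\rangle\ge\langle\widehat v-v^*,h(\widehat Y)\rangle\ge0.$$
Since $G$ preserves the rows of $Y^*$, applying (7) with $Y=Y^*$, $v=\widehat v$ and $h'=h(Y^*G)$ gives $\|\widehat v-v^*\|_p\le2q\gamma$.

Next, for every $j$,
$$|h_j(\bar Y)-h_j(\widehat Y)|\le3\gamma\|\widehat Y\|_{\infty,2}^2\le3\gamma\|h(\widehat Y)\|_q.$$
As $n^{1/q}\le2$, we obtain $\|h(\bar Y)-h(\widehat Y)\|_q\le6\gamma\|h(\widehat Y)\|_q$. The maximizing property of $\nu(\bar Y)$ lets us apply (7) with $Y=\widehat Y$, $v=\nu(\bar Y)$ and $h'=h(\bar Y)$. This gives $\|\nu(\bar Y)-\widehat v\|_p\le12q\gamma$. Altogether,
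$$\|\nu(\bar Y)-v^*\|_1\le2(2+12)q\gamma=\zeta.\qquad\square$$

We can now show that the repairs lose no objective value.

**Lemma 5.** *Every call to Solve satisfies the assumptions of Lemma 2. With probability at least $1-2J\beta$, the weights after step 3 satisfy*
$$\|w\|_1=r,\qquad\Phi((1-3\zeta)w)\ge\Phi^*.\tag{8}$$

*Proof.* Let $w^{(\ell)}$ be the weights after $\ell$ rounds, and let $\rho_\ell=\zeta^\ell R$. The next round adds weight at most $(1+\zeta)\rho_\ell$, and $n\rho_J\le\zeta R$. For every outcome, therefore,

$$\|w'\|_1\le\Big(\frac{1+\zeta}{1-\zeta}+\zeta\Big)R\le(1+4\zeta)R=\frac{1+\delta/2}{1+\delta}\,r\le(1-3\zeta)r.\tag{9}$$

This proves the first claim. We next prove the following invariant:

$$\text{there is }d\ge0\text{ with }\|d\|_1\le\rho_\ell\text{ and }\Phi(w^{(\ell)}+d)\ge\Phi^*.\tag{10}$$

It holds for $\ell=0$ by the definition of $\Phi^*$. Suppose it holds for $\ell$, and condition on the first $\ell$ rounds. Let $(Z^*,Y^*,v^*)$ solve $\mathcal P(A,w^{(\ell)},\rho_\ell)$. Since $\|d\|_p\le\rho_\ell$,
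$$\begin{aligned}
\Phi(w^{(\ell)}+\rho_\ell v^*)&=\|Z^*\|_F^2+\langle w^{(\ell)}+\rho_\ell v^*,h(Y^*)\rangle\\
&\ge\|Z^*\|_F^2+\langle w^{(\ell)}+d,h(Y^*)\rangle\ \ge\ \Phi(w^{(\ell)}+d)\ \ge\ \Phi^*.
\end{aligned}$$

The matrix $Y^*$ is fixed before the next sketch is drawn. With probability at least $1-2\beta$, this sketch preserves its rows and Solve succeeds. In that case, (2) and Lemma 4 give $\|\nu(\bar Y)-v^*\|_1\le\zeta$. Let $d'$ be the coordinatewise positive part of $\rho_\ell(v^*-\nu(\bar Y))$. Then
$$\|d'\|_1\le\rho_{\ell+1},\qquad w^{(\ell+1)}+d'\ge w^{(\ell)}+\rho_\ell v^*.$$
Monotonicity of $\Phi$ gives (10) for $\ell+1$.

Thus (10) holds for $\ell=J$ with probability at least $1-2J\beta$. Its vector $d$ satisfies $d\le\rho_J\mathbf1$, so $\Phi(w')\ge\Phi^*$. Finally, (9) gives $w'\le(1-3\zeta)w$, which proves (8). $\square$

The next lemma rounds the weights without evaluating $g$.

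**Lemma 6.** *If (8) holds, then steps 4–6 return a submatrix $S$ with $g(S)\ge\Phi^*$ with probability at least $1-3\beta$.*

*Proof.* Let $Z$ be the minimizer defining $\Phi(w)$. Put $Y=U^T(A-Z)$, $h=h(Y)$ and $D=\langle w,h\rangle$. Using $Z$ as a trial point in (3) for the weights $(1-3\zeta)w$ gives

$$\Phi^*\le\|Z\|_F^2+(1-3\zeta)D.\tag{11}$$

*Bounding the row lengths.* For $\lambda\ge0$,
$$\frac\lambda{1+\lambda}-\frac\lambda{3+\lambda}\le\frac{2\lambda}{(1+\lambda)^2}.$$
Applying this to the eigenvalues of $M$ in (5) gives $\Phi(w/3)\ge\Phi(w)-2D$. For the $j$-th unit vector $e_j$, the Sherman–Morrison formula gives
$$\Phi(w+e_j)=\Phi(w)+\frac{h_j}{1+u_j^T(I+M)^{-1}u_j}\ge\Phi(w)+\frac{h_j}2.$$
The vector $\frac34(w/3)+\frac14(w+e_j)$ has total weight $r/2+1/4\le3r/4\le R$. Its value is therefore at most $\Phi^*\le\Phi(w)$. By concavity, its value is at least $\Phi(w)-\frac32D+\frac18h_j$. Hence

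$$h_j\le12D\quad\text{for all }j.\tag{12}$$

As in Lemma 4, $Y\ne0$, so $D>0$.

*A lower bound on $g$.* For a candidate $j_1,\dots,j_r$ with submatrix $S$, let
$$W=\sum_{i=1}^ru_{j_i}Y_{j_i:},\qquad a=\sum_{i=1}^rh_{j_i},\qquad b=\|W-Z\|_F^2.$$
The columns of $W$ lie in the span of $S$, and $\langle A-Z,W\rangle=a$. Thus

$$g(S)\ge\|A\|_F^2-\|A-W\|_F^2=\|Z\|_F^2+2a-b.\tag{13}$$

By (4), $\mathbb EW=Z$. Independence of the indices and (12) give
$$\mathbb Ea=D,\qquad\mathbb Eb\le D,\qquad\mathbb Ea^2\le D^2+\sum_jw_jh_j^2\le13D^2.$$

*Existence of a good candidate.* Let $\chi=(2-4\kappa)a-(1+3\kappa)b$. Call a candidate *good* if $\chi\ge(1-7\kappa-\zeta)D$, and let $P$ be the probability of this event. The threshold is positive and $\chi\le2a$, so the Cauchy–Schwarz inequality gives
$$(1-7\kappa)D\le\mathbb E\chi\le(1-7\kappa-\zeta)D+\sqrt{52D^2P}.$$
Hence $P\ge\zeta^2/52$. With probability at least $1-\beta$, one of the $N$ candidates is good.

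*Accuracy of the scores.* The sketch in step 4 is independent of the candidates. With probability at least $1-2\beta$, Solve succeeds and $G$ preserves the rows of $Y$ and of all $N$ matrices $W-Z$. Assume this event. The minimizer of $\mathcal P(AG,w,0)$ is $ZG$, and (12) gives $\|YG\|_{\infty,2}\le4\sqrt D$. By (2) and Lemma 2,
$$\|\bar Y-YG\|_{\infty,2}\le\|\bar Z-ZG\|_F\le\frac{\gamma\sqrt D}{2r}.$$

Replacing $(Z,Y)$ by $(ZG,YG)$ changes $\sqrt a$ and $\sqrt b$ by relative amounts at most $\gamma$. Replacing $(ZG,YG)$ by $(\bar Z,\bar Y)$ then changes each by at most $(r+1)\gamma\sqrt D/(2r)\le\gamma\sqrt D$. Thus $|\sqrt{\bar a}-\sqrt a|\le\gamma(\sqrt a+\sqrt D)$, and
$$|\bar a-a|\le3\gamma(\sqrt a+\sqrt D)^2\le\kappa(a+D).$$
In the same way, $|\bar b-b|\le\kappa(b+D)$. Since $\kappa\le1/3$, every candidate satisfies
$$\chi-4\kappa D\ \le\ \frac{2\bar a}{1+\kappa}-\frac{\bar b}{1-\kappa}\ \le\ 2a-b+4\kappa D.$$

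The returned candidate has a score at least that of a good candidate. Using $15\kappa\le2\zeta$, we conclude that it satisfies
$$2a-b\ge(1-15\kappa-\zeta)D\ge(1-3\zeta)D.$$
Now (13) and (11) give $g(S)\ge\Phi^*$. $\square$

These lemmas yield a guarantee for every budget. It holds against all column subsets simultaneously, so a well-conditioned subset that is only nearly optimal can also serve as the benchmark.

**Theorem 1.** *SRCSS returns a submatrix $S$ with $|S|\le r$ in time*
$$O\Big(\big(\mathrm{nnz}(A)+(m+n)r\big)\,\delta^{-6}\log^6\frac{mn}{\delta\alpha}\Big).$$
*With probability at least $1-\alpha$, every nonempty column submatrix $T$ of $A$ satisfies*
$$g(S)\ge\frac{r\,\sigma_{\min}(T)}{r\,\sigma_{\min}(T)+(1+\delta)|T|}\;g(T).$$

*Proof.* By Lemmas 5 and 6, $g(S)\ge\Phi^*$ with probability at least $1-(2J+3)\beta=1-\alpha$.

Given $T$, put weight $R/|T|$ on each of its columns. The resulting matrix $M$ has the same range as $T$, and its nonzero eigenvalues are at least $\lambda=R\,\sigma_{\min}(T)/|T|$. Therefore
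$$M(I+M)^{-1}\succeq\frac\lambda{1+\lambda}\,TT^+.$$
By (5), $\Phi^*\ge\frac\lambda{1+\lambda}g(T)$. Substituting $R=r/(1+\delta)$ gives the stated ratio.

For the time, let $\Lambda=\log(mn/(\delta\alpha))$. Then
$$J=O(\Lambda),\quad q=O(\Lambda/\delta),\quad t=O(\Lambda^3/\delta^4),\quad N=O(\Lambda/\delta^2).$$
By Lemma 2, the $J+1$ calls to Solve take $O(\delta^{-5}\Lambda^6(\mathrm{nnz}(A)+(m+n)r))$ time. This bound also covers forming all the matrices $G$, $AG$ and $\bar Y$. Drawing and scoring the candidates takes $O(n+Nr(mt+\log n))$ time, which is $O(\delta^{-6}\Lambda^4(m+n)r)$. $\square$

In particular, $\lceil(1+\delta)(1-\epsilon)k/(\epsilon\sigma)\rceil$ columns suffice for (1). Choosing this budget requires knowing $\sigma$. POCSS avoids that requirement by keeping an archive of solutions of different sizes, and we can do the same.

*Anytime SRCSS* runs Algorithm 1 for the budgets $r=1,2,4,\dots$ below $n$, with $\delta=1/3$ and failure probability $\alpha/\lceil\log_2n\rceil$. It adds each output to an archive, and finally adds the set of all columns.

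**Theorem 2.** *With probability at least $1-\alpha$, the following holds simultaneously for all $k$ and all $\epsilon\in(0,1)$, where $\sigma=\sigma_{\min}(S_{opt})$. After time*
$$\widetilde O\Big(\mathrm{nnz}(A)+(m+n)\frac k{\epsilon\sigma}\Big),$$
*the archive of anytime SRCSS contains a submatrix $S$ with*
$$|S|\le\frac{3k}{\epsilon\sigma}\qquad\text{and}\qquad g(S)\ge(1-\epsilon)\,g(S_{opt}).$$
*If $k/(\epsilon\sigma)\le\min\{m,n\}$, this time is $\widetilde O(mn)$.*

*Proof.* By a union bound, all runs satisfy Theorem 1 with probability at least $1-\alpha$. Let $r$ be the least power of two that is at least $4k/(3\epsilon\sigma)$. This quantity exceeds 1, so $r<8k/(3\epsilon\sigma)$.

If $r\ge n$, the set of all columns has the required size and value. Otherwise, the run with budget $r$ achieves a ratio of at least
$$\frac{r\sigma}{r\sigma+4k/3}\ge\frac1{1+\epsilon}\ge1-\epsilon.$$
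In either case there have been $O(\log n)$ runs, whose budgets sum to less than $2r$. Theorem 1 gives the time bound. The last claim follows from $(m+n)\min\{m,n\}\le2mn$. $\square$

A standard search argument shows that the bound $\widetilde O(mn)$ cannot be improved by more than logarithmic factors. This holds already for $k=1$, where $\sigma=1$.

**Proposition 1.** *Suppose that an algorithm accesses $A$ by querying entries and returns at most $n/4$ columns. If it achieves $g(S)>0$ with probability at least $2/3$ on every nonzero matrix, then it makes at least $5mn/12$ queries in the worst case.*

*Proof.* Suppose it makes at most $Q$ queries. Let $A$ have a single nonzero entry, in a uniformly random position. Fix the algorithm's randomness and consider the execution in which every answer is zero. The algorithm can succeed only if the nonzero entry is queried in this execution or lies in a column that this execution returns. Hence $2/3\le Q/(mn)+1/4$. $\square$

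## Conclusion

We have shown that the $(1-\epsilon)$ guarantee known for POCSS and greedy selection can be obtained with fewer columns and in nearly linear time. The improvement comes from a different algorithm, and leaves the iteration bound of POCSS itself unchanged. Our results are theoretical: the logarithmic factors are large, and we have not studied practical performance or floating-point stability. For very sparse matrices, it remains open whether the term $(m+n)r$ can be removed.

## Appendix

We first verify the properties of the two estimators.

**Proof of Lemma 1.** Each estimator samples a term of a sum and divides it by its probability. Terms of probability zero vanish, so both estimators are unbiased. Since $\|u_j\|_2=1$, we have $\|\mathrm{Col}(\Gamma)\|_F=\|\Gamma\|_{1,2}$. The inequality of arithmetic and geometric means gives
$$\pi_{ij}\ge|U_{ij}|\,\|\Delta_{i:}\|_2/\|\Delta\|_F,$$
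so every row of $\mathrm{Row}(\Delta)$ has length at most $\|\Delta\|_F$.

Computing $\mathrm{Col}(\Gamma)$ directly takes $O((m+n)t)$ time. For $\mathrm{Row}$, store the nonzero entries of each column of $U$ in row order, together with prefix sums of their squares. Given $\Delta$, compute prefix sums of its squared row lengths in $O(mt)$ time. For each $j$, a fair coin and two binary searches then draw $i$ and retrieve $U_{ij}$. The total time is $O((m+n)t+n\log m)$, and $\log m=O(t)$. $\square$

To analyze Solve, we show that $H$ is smooth in the norm $\|\cdot\|_{\infty,2}$. We then track a potential whose two first-order changes cancel in expectation.

**Proof of Lemma 2.** Fix $Y\ne0$ and a direction $E$, and write $h=h(Y)$. Along this direction, the derivatives of $h_j$ satisfy $(h_j')^2\le4h_j\|E_{j:}\|_2^2$ and $h_j''=2\|E_{j:}\|_2^2$. Differentiate $\frac12(\sum_jh_j^q)^{1/q}$ twice, and drop the nonpositive term coming from the outer power. The result is at most
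$$\frac12\|h\|_q^{1-q}\sum_j\big((q-1)h_j^{q-2}(h_j')^2+h_j^{q-1}h_j''\big)\le(2q-1)\sum_j\nu_j(Y)\|E_{j:}\|_2^2.$$
Since $\|\nu(Y)\|_1\le2$, the second directional derivative of $H$ is at most
$$\big(\|w\|_1+2(2q-1)\rho\big)\|E\|_{\infty,2}^2\le L\|E\|_{\infty,2}^2.$$

Put $X^*=\nabla H(Y^*)$ and define
$$K(Y)=H(Y)-H(Y^*)-\langle X^*,Y-Y^*\rangle\ge0.$$
The function $H$ is continuously differentiable, and a line meets the origin at most once. Integrating the second-derivative bound therefore gives, for all $Y$ and $E$, with $X=\nabla H(Y)$,

$$K(Y+E)\le K(Y)+\langle X-X^*,E\rangle+\tfrac L2\|E\|_{\infty,2}^2.\tag{14}$$

The left side is nonnegative. Minimizing the right side over $E$ yields

$$\|X-X^*\|_{1,2}^2\le2LK(Y).\tag{15}$$

Our potential is
$$V(Z,Y)=\tfrac12\|Z-Z^*\|_F^2+K(Y).$$
It is convex and vanishes at $(Z^*,Y^*)$. Consider one step, conditional on all earlier steps. Let $V$ and $V'$ be the potentials before and after it, and let $V_0$ be the potential at the start of the epoch. Put $F=\widetilde Z-Z^*$ and $E=\widetilde Y-Y^*$. The new iterate is
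$$\frac1{1+\eta}(Z+\eta F,\,Y+\eta E)+\frac\eta{1+\eta}(Z^*,Y^*).$$
By convexity and (14),

$$(1+\eta)V'\le V+\eta\langle Z-Z^*,F\rangle+\eta\langle X-X^*,E\rangle+\frac{\eta^2}2\big(\|F\|_F^2+L\|E\|_{\infty,2}^2\big).\tag{16}$$

Lemma 1 and (6) give $\mathbb EF=U(X-X^*)$ and $\mathbb EE=-U^T(Z-Z^*)$. The two inner products in (16) thus cancel in expectation. Lemma 1, (2) and the triangle inequality also give
$$\begin{aligned}
\|F\|_F&\le\|X-X^*\|_{1,2}+2\|X_0-X^*\|_{1,2},\\
\|E\|_{\infty,2}&\le\|Z-Z^*\|_F+2\|Z_0-Z^*\|_F.
\end{aligned}$$
By $(x+2y)^2\le3x^2+6y^2$ and (15), the last term of (16) is at most $\eta^2L(3V+6V_0)$. Substituting $\eta L=1/36$ and rearranging, we obtain
$$\mathbb EV'-\tfrac2{11}V_0\le\frac{1+\eta/12}{1+\eta}\Big(V-\tfrac2{11}V_0\Big).$$
The factor on the right is positive and at most $1-\eta/2$. An epoch has $3/\eta$ steps, so the expected potential at its end, conditional on its start, is at most $(2/11+e^{-3/2})V_0\le V_0/2$.

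It remains to bound the initial potential. By (2) and (6),
$$\|Z^*\|_F\le\|w+\rho v^*\|_1\|Y^*\|_{\infty,2}\le L\|Y^*\|_{\infty,2}.$$
By (14), $K(0)\le\frac L2\|Y^*\|_{\infty,2}^2$. Hence $V(0,0)\le L^2\|Y^*\|_{\infty,2}^2$. After the prescribed number of epochs,
$$\mathbb E\|\bar Z-Z^*\|_F^2\le\beta\xi^2\|Y^*\|_{\infty,2}^2.$$
Markov's inequality gives the accuracy claim; if $Y^*=0$, the error is zero almost surely.

Each epoch uses two exact products, costing $O((\mathrm{nnz}(A)+m+n)t)$, and $O(qr)$ steps, each costing $O((m+n)t)$. Multiplying by the number of epochs gives the running time. $\square$
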